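# NAPZ: An Exact Expected Polynomial Time Algorithm for the Noah's Ark Problem on Yule Trees with Non-Negligible Conserved Survival Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Noah's Ark Problem (NAP) asks which species to protect, within a budget, so that the expected surviving phylogenetic diversity is largest. It is NP-hard. Hickey, Carmi, Maheshwari and Zeh gave an approximation scheme for it and observed that the scheme is faster on Yule trees. We ask whether approximation is needed on such trees at all. We keep their assumption that a protected species survives with probability at least $n^{-k}$, where $n$ is the number of species and $k$ is a constant. We present NAPZ, an algorithm that always returns an optimal solution on ultrametric trees and, under this assumption, takes expected polynomial time on Yule and coalescent trees. The same holds on any binary topology whose divergence times carry independent uniform noise of inverse polynomial width. Costs, budget and probabilities are written in binary and may be chosen by an adversary who sees the topology but not the random times. The times must be supplied to at least logarithmically many binary places. The proof rests on an isolation lemma for solutions that lie on curved hypersurfaces. Without the assumption on survival probabilities, the problem is NP-hard whatever the divergence times are.

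## 1 Introduction

### 1.1 Motivation

Phylogenetic diversity (PD) measures a set of species by the total branch length that it spans in an evolutionary tree [6]. The Noah's Ark Problem [21] turns this measure into a funding decision. Each species has a project that improves its chance of survival at some cost, and the projects must be chosen to maximize the expected PD of the survivors.

NAP contains the Knapsack Problem, so Hickey et al. [10] settled for an approximation scheme, NAPX. They also examined its running time on trees generated by the Yule process. Their analysis uses one property of these trees, namely that they are shallow. The algorithm remains approximate, and its running time remains polynomial in the budget rather than in the number of its digits.

The Yule process also produces random divergence times. It is natural to ask whether these destroy the hardness of the problem: *can NAP be solved exactly, in expected polynomial time, on a Yule tree?*

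We show that it can, provided the survival probabilities of protected species are at least inverse polynomial, as they are in [10]. Nothing else is assumed about the costs, the budget or the probabilities, except that they are fixed before the times are drawn. The shape of the tree turns out to be irrelevant. The problem is hard on every shape for some times, and easy on every shape for random ones.

### 1.2 Definitions

Let $\mathcal T$ be a rooted binary tree with leaf set $X$, where $|X|=n\ge2$, and let $V$ be its set of $n-1$ interior vertices. We write $l$ and $r$ for the children of a vertex $v\in V$. The *clade* of $v$ is the subtree rooted at $v$, and $C_v$ is its set of leaves.

Each $v\in V$ has an *age* $t_v$, and leaves have age 0. The length of an edge is the age of its upper end minus the age of its lower end. Thus $\mathcal T$ is ultrametric.

Species $i$ has a non-negative integer cost $c_i$ and rational probabilities $0\le a_i\le b_i\le 1$. A *plan* is a set $S\subseteq X$, and it is *feasible* if its total cost is at most the budget $B$. Under $S$ the species survive independently, species $i$ with probability $b_i$ if $i\in S$ and with probability $a_i$ otherwise. We put
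$$\beta=\min_{i\in X} b_i$$
and assume $\beta>0$. The standing assumption of [10] is that $\beta\ge n^{-k}$ for a constant $k$.

Let $P_v=P_v(S)$ be the probability that some species in $C_v$ survives. Then
$$P_v=P_l+P_r-P_lP_r. \tag{1}$$
The expected diversity $\mathbb E(PD\mid S)$ is the sum, over all edges, of the length of the edge times the value of $P$ at its lower end. NAP asks for a feasible plan that maximizes it. We denote the maximum by OPT, and call a feasible plan *$\rho$-optimal* if its value is at least $\mathrm{OPT}-\rho$.

In this sum, the age of a non-root vertex $v$ has coefficient $P_l+P_r-P_v=P_lP_r$. Hence
$$\mathbb E(PD\mid S)=\langle t,g(S)\rangle,\qquad g_v(S)=\gamma_v(P_l,P_r), \tag{2}$$
where $\gamma_v(x,y)=x+y$ if $v$ is the root and $\gamma_v(x,y)=xy$ otherwise. We call $g(S)\in[0,2]^V$ the *profile* of $S$. It does not depend on the ages. A norm without a subscript is the $\ell_1$ norm, and $e_v$ is the unit vector of coordinate $v$.

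Finally, we specify the randomness that we need. For a function $F\ge0$ on $\mathbb R^V$, let
$$F^{[R]}(y)=\sup\{F(t):\|t-y\|_\infty\le R\}.$$
For $\phi\ge1$, a probability density $f$ is *$\phi$-regular* if
$$\int F^{[1/\phi]}\le\phi,\qquad\text{where } F(t)=e^{\|t\|_\infty/\phi}f(t).$$
Informally, $f$ has a light tail and no features much narrower than $1/\phi$. Section 2.3 shows that the Yule and coalescent models are $\phi$-regular with $\phi$ polynomial in $n$.

### 1.3 Related Work

Greedy algorithms solve NAP when costs are equal, $a_i=0$ and $b_i=1$ [14, 19], and in some further special cases [9]. Pardi and Goldman [15] solve the case $b_i=1$ in $O(nB^2)$ time. For general probabilities, NAPX [10] indexes its tables by a rounded survival probability as well as by a budget. On a tree of height $h$ it finds a $(1-\epsilon)$-approximation in time
$$O\!\left(\frac{nB^2h^2(\log n+\log\frac1\epsilon)^2}{\log^2(1-\epsilon)}\right).$$
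Later work includes integer programming formulations [3], a parameterized analysis [12], and a proof that NAP on trees with general branch lengths is NP-hard even with unit costs [11]. We know of no earlier exact algorithm for general costs and probabilities whose expected running time is polynomial under a standard model of random trees.

Our question belongs to smoothed analysis [18]. Beier and Vöcking showed that Knapsack with independent random profits can be solved in expected polynomial time [1]. They also introduced the strategy of raising the precision of a rounding algorithm until its answer is certified [2], and Röglin and Teng [17] obtained expected time bounds for it. NAPZ follows this strategy. Such analyses use versions of the isolation lemma [13], in which each binary variable has its own random coefficient. Brunsch and Röglin [4, Section 1.3] also treat random combinations of nonlinear functions with values in $\{0,\dots,K\}$, with bounds polynomial in $K$.

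These results do not cover (2). A species has no random profit of its own: sister species have equal pendant edges, and all species are at the same distance from the root. Moreover, one coordinate $g_v$ can take exponentially many, exponentially close values. For arbitrary sets of such vectors, isolation is false. If the vectors are finely spaced points $(y,-y^2)$, then the $\rho$-optimal ones can spread over a distance of order $\sqrt\rho$ for an open set of objectives.

We show that the profiles of NAP lie on $O(n^2)$ hypersurfaces of bounded curvature that cross transversally, and that this is enough. The counting step adapts Ta-Shma's proof of the isolation lemma [20], which shifts the weights in favour of a given solution; see also [8] for translated optimality cones of 0/1 polytopes. We also use a finite form of Ekeland's principle [5], and the standard device of absorbing bounded curvature into a quadratic term [7, 16].

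## 2 NAPZ Algorithm

### 2.1 Description

NAPZ runs a rounded dynamic program over the clades many times, halving the mesh each time. Between rounds it zooms in on the table entries that can still belong to a nearly optimal plan. In this subsection $t$ is the rational vector of ages given as input, and $\tau=\max(1,\|t\|_\infty)$.

Let $E_v(S)$ be the sum of $t_ug_u(S)$ over the interior vertices $u$ in the clade of $v$. At the root this is the value of $S$. The *state* of $S$ at $v$ is $(P_v,E_v)$, and its *merge* at $v\in V$ is
$$x_v(S)=(P_l,E_l,P_r,E_r).$$

Round $j=0,1,2,\dots$ uses the mesh $\delta=2^{-j}$. Let $\lfloor\cdot\rfloor_\delta$ round down to a multiple of $\delta$. The *rounded state* of a plan at a leaf $i$ is $(\lfloor P_i\rfloor_\delta,0)$, and at an interior vertex it is
$$\tilde P_v=\lfloor \tilde P_l+\tilde P_r-\tilde P_l\tilde P_r\rfloor_\delta,\qquad \tilde E_v=\lfloor \tilde E_l+\tilde E_r+t_v\gamma_v(\tilde P_l,\tilde P_r)\rfloor_\delta. \tag{3}$$
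The *rounded merge* at $v$ is the pair of rounded states of its children.

Both (1) and $\gamma_v$ are 1-Lipschitz in each argument on $[0,1]^2$. The error in $\tilde P_v$ is therefore at most $\delta$ times the number of vertices in the clade of $v$. Each interior vertex then adds at most $\delta+2n\tau\delta$ to the error in $\tilde E$. So every coordinate of every rounded state is within
$$\omega=3n^2\tau\delta$$
of its true value.

A round starts with a list $\mathcal L_v\subseteq(\delta\mathbb Z)^4$ for each $v\in V$. A plan is *admitted* if all its rounded merges are listed. In round 0, each list holds all integer points of $[-4n^2\tau,4n^2\tau]^4$, so every plan is admitted. Let $Q$ be the product of the denominators of all the $a_i$, $b_i$ and $t_v$. A round has four steps.

1. Working upwards, compute the least cost $T_v(y)$ of a subset of $C_v$ that has rounded state $y$ at $v$ and uses only listed merges. At a leaf there are two subsets to try. At an interior vertex,
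$$T_v(y)=\min\{T_l(y_l)+T_r(y_r)\}$$
over the $(y_l,y_r)\in\mathcal L_v$ that (3) maps to $y$. Let $E^*$ be the largest second coordinate of a root state whose cost is at most $B$.
2. If $2\omega<1/Q$, trace back a feasible plan that attains $E^*$, return it and stop.
3. At the root, set $U(y)=0$ if the second coordinate of $y$ is at least $E^*-2\omega$, and $U(y)=\infty$ otherwise. Working downwards, compute
$$U_l(y_l)=\min\{U_v(y)+T_r(y_r)\}$$
over the $(y_l,y_r)\in\mathcal L_v$, where $y$ is given by (3). Compute $U_r$ symmetrically. Call $(y_l,y_r)\in\mathcal L_v$ *live* if $T_l(y_l)+T_r(y_r)+U_v(y)\le B$.
4. The next list at $v$ consists of all points of $(\frac\delta2\mathbb Z)^4$ within $\ell_\infty$ distance $2\omega$ of a live point of $\mathcal L_v$.

A point is live exactly when it is the rounded merge of an admitted feasible plan whose rounded value is at least $E^*-2\omega$. Only states that arise from listed points are stored. The time for a round is therefore the total length of its lists, multiplied by a polynomial in $\tau$ and the input length.

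**Lemma 1.** *NAPZ returns an optimal plan after $O(\log(n\tau Q))$ rounds. Every point that step 4 lists at $v$ is within $\ell_\infty$ distance $3\omega$ of $x_v(S)$ for some $4\omega$-optimal plan $S$.*

*Proof.* Fix an optimal plan $S^*$ and suppose that it is admitted in the current round. Then $|E^*-\mathrm{OPT}|\le\omega$. The rounded value of $S^*$ is at least $\mathrm{OPT}-\omega\ge E^*-2\omega$, so its rounded merges are live. In the next round they move by at most $\omega+\omega/2$, so they are listed again. By induction, $S^*$ is admitted in every round.

The plan returned has value at least $E^*-\omega\ge\mathrm{OPT}-2\omega$. Each $g_v$ is a multilinear polynomial with integer coefficients in the survival probabilities of the leaves, so all values are multiples of $1/Q$. Since $2\omega<1/Q$, the plan is optimal. The bound on the number of rounds follows from the definition of $\omega$.

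A plan that makes a point live has value at least $E^*-3\omega\ge \mathrm{OPT}-4\omega$. Its true merge is within $\omega$ of that point, and step 4 adds at most $2\omega$ to the distance. ∎

### 2.2 Table Size

By Lemma 1, it suffices to show that the merges of the $4\omega$-optimal plans fall into few clusters, each of diameter $\omega$ times a polynomial. We begin by recovering survival probabilities from profiles.

Let $c$ be a non-root vertex. An *anchor* of $S$ at $c$ is any species in $S\cap C_c$, or the symbol $\emptyset$ if there is no such species. For an anchor $\alpha$ we define a vector $D_{c,\alpha}(S)\in\mathbb R^V$, which will act as the gradient of $P_c$ with respect to the profile. It is zero if $\alpha=\emptyset$ or if $c$ is a leaf. Otherwise, name the children of $c$ so that $\alpha\in C_l$, and put
$$D_{c,\alpha}=\Big(1-\frac{P_r}{P_l}\Big)D_{l,\alpha}+\Big(\frac1{P_l}-1\Big)e_c. \tag{4}$$
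Here $P_l\ge b_\alpha\ge\beta$. The vector $D_{c,\alpha}$ is supported on the clade of $c$.

When two plans $S$ and $S'$ are compared, $\Delta$ denotes the value under $S'$ minus the value under $S$. Unmarked quantities refer to $S$.

**Lemma 2.** *Let $\alpha$ be an anchor of both $S$ and $S'$ at $c$, and let $d=\|\Delta g\|$. Then*

*i) $\|D_{c,\alpha}\|_\infty\le\beta^{-2}$;*

*ii) $|\Delta P_c|\le\beta^{-2}d$;*

*iii) the remainder $\varepsilon_c=\Delta P_c-\langle D_{c,\alpha},\Delta g\rangle$ satisfies $|\varepsilon_c|\le 2n\beta^{-6}d^2$.*

*Proof.* If $\alpha=\emptyset$, then $\Delta P_c=0$ and all three claims are trivial. Otherwise we walk up the path from $\alpha$ to $c$. At the leaf $\alpha$ all three quantities vanish.

Let $v$ be an interior vertex of $\mathcal T$ on this path, let $l$ be its child on the path, and let $r$ be its other child. Under either plan, $\beta\le P_l\le P_v$ and $P_r\le P_v$. Therefore
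$$\Big|1-\frac{P_r}{P_l}\Big|\le\frac{P_v}{P_l}. \tag{5}$$
The same inequalities hold for the averages $\bar P=(P(S)+P(S'))/2$. The right side of (5) telescopes along the path, which is why the height of the tree does not enter.

By (4) and (5), and because $D_{l,\alpha}$ vanishes in coordinate $v$,
$$\frac{\|D_{v,\alpha}\|_\infty}{P_v}\le\max\Big\{\frac{\|D_{l,\alpha}\|_\infty}{P_l},\ \beta^{-2}\Big\}.$$
This proves i).

Since $v$ is not the root, we have the exact identities
$$\Delta P_v=\Delta P_l+\Delta P_r-\Delta g_v,\qquad \Delta g_v=\bar P_r\Delta P_l+\bar P_l\Delta P_r. \tag{6}$$
Eliminating $\Delta P_r$ gives $\Delta P_v=(1-\bar P_r/\bar P_l)\Delta P_l+(1/\bar P_l-1)\Delta g_v$. By (5),
$$\frac{|\Delta P_v|}{\bar P_v}\le\frac{|\Delta P_l|}{\bar P_l}+\beta^{-2}|\Delta g_v|.$$
Thus $|\Delta P|/\bar P\le\beta^{-2}d$ at every vertex of the path, which proves ii). The second identity in (6) now also gives
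$$|\Delta P_r|\le\frac{|\Delta g_v|+|\Delta P_l|}{\bar P_l}\le2\beta^{-2}d.$$

For iii), eliminate $\Delta P_r$ using $\Delta g_v=P_r\Delta P_l+P_l\Delta P_r+\Delta P_l\Delta P_r$ instead. Comparison with (4) yields
$$\varepsilon_v=\Big(1-\frac{P_r}{P_l}\Big)\varepsilon_l-\frac{\Delta P_l\Delta P_r}{P_l}.$$
Hence $|\varepsilon_v|/P_v\le|\varepsilon_l|/P_l+2\beta^{-6}d^2$. The path has fewer than $n$ steps. ∎

A *wall* at $v\in V$ is a triple $w=(v,\alpha,\alpha')$ with $\alpha\in C_l\cup\{\emptyset\}$ and $\alpha'\in C_r\cup\{\emptyset\}$. A plan *lies on* $w$ if it has anchor $\alpha$ at $l$ and anchor $\alpha'$ at $r$. Every pair of leaves has one lowest common ancestor, so the number of walls is
$$\sum_{v\in V}(|C_l|+1)(|C_r|+1)\le4\binom n2\le2n^2.$$
For a plan $S$ on $w$, define the *normal*
$$\nu_w(S)=e_v-P_rD_{l,\alpha}-P_lD_{r,\alpha'},$$
where the factors $P_r$ and $P_l$ are replaced by 1 if $v$ is the root. The next lemma says that walls have bounded curvature, and that the walls through any one plan cross transversally.

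**Lemma 3.** *Let $M=5n^2\beta^{-6}$.*

*i) Every normal satisfies $\|\nu_w(S)\|_\infty\le\beta^{-2}$.*

*ii) If $S$ and $S'$ lie on $w$, then $|\langle\nu_w(S),\Delta g\rangle|\le M\|\Delta g\|_2^2$.*

*iii) For every plan $S$ and every $z\in\mathbb R^V$,*
$$\sum_{w:\ S\text{ lies on }w}|\langle\nu_w(S),z\rangle|\ \ge\ \frac\beta n\|z\|.$$

*Proof.* The three terms of a normal have disjoint supports, so i) follows from Lemma 2.

The inner product in ii) equals $\Delta P_l\Delta P_r+P_r\varepsilon_l+P_l\varepsilon_r$, or $\varepsilon_l+\varepsilon_r$ at the root. By Lemma 2 its absolute value is at most $5n\beta^{-6}\|\Delta g\|^2$. Since $\|\Delta g\|^2\le n\|\Delta g\|_2^2$, this proves ii).

For iii), order $X$ arbitrarily. At each non-root vertex $c$, choose as anchor $\alpha(c)$ the first species of $S\cap C_c$, or $\emptyset$ if there is none. This selects one wall $w(v)$ through $S$ at each $v\in V$. Put
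$$\pi_c=\langle D_{c,\alpha(c)},z\rangle,\qquad\psi_v=\langle\nu_{w(v)}(S),z\rangle.$$
By the definition of the normal,
$$z_v=\psi_v+P_r\pi_l+P_l\pi_r, \tag{7}$$
again with factors 1 at the root.

Let $v\in V$ be a non-root vertex. If $\alpha(v)=\emptyset$, then $\pi_v=0$. Otherwise $v$ shares its anchor with one child, say $l$. Substituting (7) into (4) gives
$$\pi_v=(1-P_r)\pi_l+(1-P_l)\pi_r+\Big(\frac1{P_l}-1\Big)\psi_v.$$
In both cases $|\pi_v|\le|\pi_l|+|\pi_r|+|\psi_v|/\beta$. As $\pi$ vanishes at the leaves, $|\pi_v|$ is at most $\beta^{-1}$ times the sum of $|\psi_u|$ over the clade of $v$. Now (7) gives $|z_v|\le\beta^{-1}\sum_{u\in V}|\psi_u|$ for every $v\in V$. Summing over $v$ proves iii). ∎

Let $G$ be the set of profiles of feasible plans. We next assign to each profile a direction in which the ages can be moved in its favour. The point of the following bound is that it is linear in $\|z-z'\|$, however small that distance is.

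**Lemma 4.** *There is a map $u:G\to\mathbb R^V$ such that $\|u(z)\|_\infty\le42n^4\beta^{-6}$ and*
$$\langle u(z)-u(z'),\,z-z'\rangle\ge\frac{2\beta}n\|z-z'\|\qquad\text{for all }z,z'\in G.$$

*Proof.* For each wall $w$ on which some plan lies, define a function on $\mathbb R^V$ by
$$\Psi_w(z)=M\|z\|_2^2+\max_{S\text{ on }w,\ \sigma=\pm1}\Big\{\sigma\langle\nu_w(S),z-g(S)\rangle-M\|z-g(S)\|_2^2\Big\}.$$
The terms quadratic in $z$ cancel. So $\Psi_w$ is a maximum of finitely many affine functions, with gradients $\sigma\nu_w(S)+2Mg(S)$. It is therefore convex, and its subgradients have $\ell_\infty$ norm at most $\beta^{-2}+4M\le21n^2\beta^{-6}$.

Let $z\in G$, and fix a plan $S$ with profile $z$. Suppose that $S$ lies on $w$. By Lemma 3 ii), no term of the maximum is positive at $z$, while the two terms that belong to $S$ are zero. Hence $\Psi_w(z)=M\|z\|_2^2$. Keeping only those two terms at another point $z'$ gives
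$$\Psi_w(z')\ge\Psi_w(z)+\langle2Mz,z'-z\rangle+|\langle\nu_w(S),z'-z\rangle|.$$
In this case put $u_w(z)=2Mz$. If $S$ does not lie on $w$, let $u_w(z)$ be any subgradient of $\Psi_w$ at $z$.

Let $\Psi=\sum_w\Psi_w$ and $u=\sum_wu_w$. There are at most $2n^2$ walls, which gives the bound on $\|u(z)\|_\infty$. Summing over the walls and applying Lemma 3 iii), we obtain
$$\Psi(z')\ge\Psi(z)+\langle u(z),z'-z\rangle+\frac\beta n\|z'-z\|.$$
Adding this to the same inequality with $z$ and $z'$ exchanged completes the proof. ∎

We can now count clusters. For $\theta>0$, call $z\in G$ a *$\theta$-contender* at $t$ if
$$\langle t,z'-z\rangle\le\theta\|z'-z\|\qquad\text{for all }z'\in G.$$
Let $N_\theta(t)$ be the number of $\theta$-contenders at $t$. The definition does not involve the mesh, so the same contenders serve as cluster centres in every round.

**Lemma 5.** *i) For every $t$ and $\rho$, the profile of each $\rho$-optimal plan is within $\ell_1$ distance $\rho/\theta$ of a $\theta$-contender at $t$.*

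*ii) Let $R=84n^5\beta^{-7}\theta$. For every Borel function $F\ge0$,*
$$\int N_\theta(t)F(t)\,dt\le\int F^{[R]}.$$

*Proof.* Let $z_0$ be the profile of a $\rho$-optimal plan. Choose $z\in G$ to maximize $\langle t,z\rangle-\theta\|z-z_0\|$. For every $z'\in G$,
$$\langle t,z'-z\rangle\le\theta\|z'-z_0\|-\theta\|z-z_0\|\le\theta\|z'-z\|,$$
so $z$ is a contender. Comparing $z$ with $z_0$ gives $\theta\|z-z_0\|\le\langle t,z-z_0\rangle\le\rho$. This proves i).

For ii), let $A_z$ be the polyhedron of all $t$ at which $z$ is a $\theta$-contender, and translate it to
$$A_z'=A_z+\frac{2\theta n}\beta\,u(z).$$
By Lemma 4, the translation has $\ell_\infty$ norm at most $R$.

We claim that the sets $A'_z$ are pairwise disjoint. Suppose that $t\in A_z$ and $t'\in A_{z'}$ are moved to the same point. Then Lemma 4 gives
$$\langle t'-t,z-z'\rangle=\frac{2\theta n}\beta\langle u(z)-u(z'),z-z'\rangle\ge4\theta\|z-z'\|.$$
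On the other hand, the two contender inequalities give
$$\langle t'-t,z-z'\rangle=\langle t',z-z'\rangle+\langle t,z'-z\rangle\le2\theta\|z-z'\|.$$
So $z=z'$, which proves the claim. Consequently,
$$\int N_\theta F=\sum_{z\in G}\int_{A_z}F\le\sum_{z\in G}\int_{A_z'}F^{[R]}\le\int F^{[R]}.\qquad∎$$

**Theorem 1.** *Fix a binary topology, costs, a budget and survival probabilities, with $\beta=\min_i b_i>0$. Draw the ages from a $\phi$-regular density and truncate them to $\ell\ge\log_2(168n^5\phi/\beta^7)$ binary places. Let $L$ be $n\ell$ plus the binary length of the fixed data. Then NAPZ returns an optimal plan for the resulting instance, and its expected running time is polynomial in $L$, $\phi$ and $1/\beta$.*

*Proof.* Correctness is Lemma 1. Let $t$ be the random ages and $\hat t$ their truncation, on which the algorithm runs. Put $\theta=\beta^7/(84n^5\phi)$, so that $R=1/\phi$ in Lemma 5. Since $\|t-\hat t\|_\infty\le\theta/2$, every $(\theta/2)$-contender at $\hat t$ is a $\theta$-contender at $t$.

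Consider one round and one vertex $v\in V$. By Lemma 5 i), the profile of each $4\omega$-optimal plan is within $8\omega/\theta$ of one of at most $N_\theta(t)$ contenders. Assign to each such plan one such contender and one wall at $v$ on which it lies, and group the plans by this pair.

Two plans in the same group satisfy $\|\Delta g\|\le16\omega/\theta$. Their values of $P_l$, and of $P_r$, differ by at most $\beta^{-2}\|\Delta g\|$, by Lemma 2 ii). Their values of $E_l$, and of $E_r$, differ by at most $\tau\|\Delta g\|$. By Lemma 1, the next list at $v$ is therefore covered by one cube for each group, of side
$$\frac{16\omega\tau}{\theta\beta^2}+6\omega\le\frac{22\omega\tau}{\theta\beta^2}.$$
The new mesh is $\delta/2=\omega/(6n^2\tau)$. Summing over all vertices, the new lists have total length at most
$$2n^2N_\theta(t)\left(\frac{133n^2\tau^2}{\theta\beta^2}\right)^4.$$
This bound is the same in every round.

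The lists of round 0 have length polynomial in $n$ and $\tau$, and there are $O(L+\log\tau)$ rounds. Also $N_\theta(t)\ge1$, since an optimal profile is a contender. Hence the running time is at most $N_\theta(t)(L\tau\phi/\beta)^C$ for an absolute constant $C\ge1$. Finally,
$$\tau^C\le(1+\|t\|_\infty)^C\le(C\phi)^Ce^{\|t\|_\infty/\phi},$$
and Lemma 5 ii) together with regularity gives
$$\mathbb E\big[N_\theta(t)\,e^{\|t\|_\infty/\phi}\big]\le\phi.\qquad∎$$

### 2.3 Expected Running Time

We now apply Theorem 1 to three models. In the first two, let $s_j$ be the time during which the tree has exactly $j$ lineages, for $2\le j\le n$.

In the *Yule model* [22], every lineage splits at rate 1, and the tree is observed just before its $(n+1)$st lineage appears. Another speciation rate only changes the unit of time. The $s_j$ are independent exponential variables with rates $\mu_j=j$. In the *coalescent model* they are independent exponential variables with rates $\mu_j=\binom j2$. In both models they are independent of the *ranked topology*, that is, the topology together with the order of its splits.

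In the *perturbed model*, an adversary chooses the topology and, for each $v\in V$, an interval of length $\sigma$ in $[0,1]$. Each age is then drawn uniformly and independently from its interval. The intervals may overlap, since nothing above uses the signs of the branch lengths.

**Lemma 6.** *i) Fix a ranked topology. If the $s_j$ are independent exponential variables with rates $\mu_j\in[1,\Lambda]$, then the density of the ages is $10n\Lambda$-regular.*

*ii) In the perturbed model, the density of the ages is $(4n/\sigma)$-regular.*

*Proof.* For i), let $\phi=10n\Lambda$. The split that creates the $j$th lineage has age $s_j+\dots+s_n$. This change of variables preserves volume, and $\|t\|_\infty=\sum_js_j$ on the support of the density. So $F=\prod_jh_j(s_j)$, where $h_j(s)=\mu_je^{-(\mu_j-1/\phi)s}$ for $s\ge0$ and $h_j(s)=0$ for $s<0$.

Changing every age by at most $1/\phi$ changes each $s_j$ by at most $2/\phi$. The function $h_j$ decreases on $[0,\infty)$ from its maximum $\mu_j$. Therefore
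$$\int h_j^{[2/\phi]}=\frac{4\mu_j}\phi+\frac{\mu_j}{\mu_j-1/\phi}\le1+\frac{6\Lambda}\phi.$$
Multiplying over $j$ gives $\int F^{[1/\phi]}\le e^{0.6}\le\phi$.

For ii), let $\phi=4n/\sigma$. Then
$$\int F^{[1/\phi]}\le e^{1/\phi}\Big(1+\frac2{\phi\sigma}\Big)^{n-1}\le e\le\phi.\qquad∎$$

Conditioning on the ranked topology in the first two models, and applying Theorem 1, answers our question.

**Theorem 2.** *Suppose that $b_i\ge n^{-k}$ for all $i$, where $k$ is a constant.*

*i) On Yule and coalescent trees, NAPZ solves NAP exactly in expected time polynomial in the binary input length. The costs, budget and probabilities may depend on the ranked topology, but not otherwise on the ages.*

*ii) In the perturbed model, with these data fixed before the ages are drawn, its expected time is polynomial in the input length and $1/\sigma$.*

*The ages may be supplied to any number of binary places above a threshold, which is $O(\log n)$ in i) and $O(\log(n/\sigma))$ in ii).*

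### 2.4 Necessity of the Assumptions

Theorem 2 needs both the random ages and the lower bound on the $b_i$.

**Proposition 1.** *Take a Knapsack instance with $n$ items, and any binary topology with one leaf for each item. Use the weights as costs and the capacity as the budget. In each of the following cases, survival probabilities can be computed in polynomial time so that every optimal plan is an optimal knapsack.*

*i) All ages equal 1, and the probabilities satisfy $b_i\ge1/2$.*

*ii) The ages are arbitrary, subject to non-negative branch lengths and a positive root age, and the $b_i$ may be exponentially small. The probabilities do not depend on the ages.*

*Proof.* Let the profits be positive integers $q_i$ with sum $W$.

For i), put $a_i=1/2$ and $b_i=1/2+q_i/(2W)$. Pendant edges have length 1 and all other edges have length 0. Hence $\mathbb E(PD\mid S)=n/2+\sum_{i\in S}q_i/(2W)$.

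For ii), put $a_i=0$ and $b_i=q_i/W^2$. Let $H$ be the age of the root, and let $y=\sum_{i\in S}b_i\le1/W$. Consider a time in $(0,H)$ that is not the age of a vertex. The edges that cross this time partition $X$. The sum of their survival probabilities is at most $y$, and at least the probability that some species survives, which is at least $y-y^2/2$. Integrating over time gives
$$y-\frac1{2W^2}\le\frac{\mathbb E(PD\mid S)}H\le y.$$
The possible values of $y$ are multiples of $1/W^2$, so an optimal plan maximizes $y$, and hence the profit. ∎

By i), a random topology alone does not help. By ii), no exact algorithm can take expected time polynomial in $L$ alone on Yule trees, for all probabilities, unless $\mathrm{NP}=\mathrm{RP}$. Otherwise one could solve Knapsack by sampling a tree and running that algorithm with a time limit.

## 3 Conclusion

When protected species have at least an inverse polynomial chance of survival, the Noah's Ark Problem can be solved exactly in expected polynomial time on Yule and coalescent trees, and on any binary tree with slightly perturbed ages. In these models NAPZ removes both the approximation error of NAPX and its need for a small budget. The algorithm is correct on every ultrametric input and does not need to know the distribution of the ages.

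The polynomial that we obtain has a high degree, and we make no claim about performance in practice. Lowering the degree is the first open question. A second is whether a polynomially bounded budget can replace the lower bound on the $b_i$. Proposition 1 ii) does not exclude this, since Knapsack is hard only when its weights are large.

## References

1. R. Beier, B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69 (2004).
2. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35 (2006).
3. A. Billionnet. Solution of the generalized Noah's Ark problem. *Syst. Biol.* 62 (2013).
4. T. Brunsch, H. Röglin. Improved smoothed analysis of multiobjective optimization. *J. ACM* 62 (2015). arXiv:1111.1546.
5. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47 (1974).
6. D. P. Faith. Conservation evaluation and phylogenetic diversity. *Biol. Conserv.* 61 (1992).
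7. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959).
8. M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584 (2026).
9. K. Hartmann, M. Steel. Maximizing phylogenetic diversity in biodiversity conservation: greedy solutions to the Noah's Ark problem. *Syst. Biol.* 55 (2006).
10. G. Hickey, P. Carmi, A. Maheshwari, N. Zeh. NAPX: a polynomial time approximation scheme for the Noah's Ark Problem. arXiv:0805.1661 (2008).
11. L. van Iersel, M. Jones, J. Schestag, C. Scornavacca, M. Weller. Maximizing network phylogenetic diversity. arXiv:2405.01091 (2024).
12. C. Komusiewicz, J. Schestag. A multivariate complexity analysis of the Generalized Noah's Ark Problem. arXiv:2307.03518 (2023).
13. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7 (1987).
14. F. Pardi, N. Goldman. Species choice for comparative genomics: being greedy works. *PLoS Genet.* 1 (2005).
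15. F. Pardi, N. Goldman. Resource-aware taxon selection for maximizing phylogenetic diversity. *Syst. Biol.* 56 (2007).
16. R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer (1998).
17. H. Röglin, S.-H. Teng. Smoothed analysis of multiobjective optimization. *Proc. FOCS* (2009).
18. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51 (2004).
19. M. Steel. Phylogenetic diversity and the greedy algorithm. *Syst. Biol.* 54 (2005).
20. N. Ta-Shma. A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity* (2015).
21. M. L. Weitzman. The Noah's Ark problem. *Econometrica* 66 (1998).
22. G. U. Yule. A mathematical theory of evolution, based on the conclusions of Dr. J. C. Willis. *Phil. Trans. R. Soc. B* 213 (1925).
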